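# Exploratory Mean-Variance Portfolio Optimization with Regime Switching and Arbitrary Portfolio Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study entropy-regularized Mean-Variance (MV) portfolio optimization in a regime-switching market when every sampled portfolio must satisfy the investor's constraints. Chen, Li and Saunders solved the **E**xploratory **M**ean **V**ariance with **R**egime **S**witching (EMVRS) problem for one unconstrained stock. We solve it for $d$ stocks and arbitrary regime-dependent Borel feasible sets of positive volume, which may be unbounded or nonconvex. The value function is in general not quadratic. We prove that it is a strictly convex classical solution of the Hamilton-Jacobi-Bellman system, and that the unique optimal policy is a Gaussian distribution conditioned on the feasible set. We identify all attainable targets and show that each has exactly one Lagrange multiplier. We also present a Cost of Exploration Theorem. For convex constraints, exploring with weight $\xi$ over a horizon $T$ costs at most $d\xi T$, and this constant is sharp. For polyhedral constraints, the cost is asymptotic to $\frac{\xi}{2}\mathbb E\int_0^T(d+k_t)\,dt$, where $k_t$ counts the strictly binding directions of the classical optimum.

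## 1 Introduction

The Mean-Variance (MV) criterion of Markowitz (1952) was treated in continuous time by Zhou and Li (2000) with linear-quadratic methods. Zhou and Yin (2003) let the market coefficients depend on a Markov chain. Li, Zhou and Lim (2002) prohibited short selling, and Hu, Shi and Xu (2022) combined cone constraints with regime switching.

In reinforcement learning (RL), the investor samples portfolios from a distribution. Wang, Zariphopoulou and Zhou (2020) modelled this by entropy-regularized relaxed controls. For the MV problem, Wang and Zhou (2020) found a Gaussian optimal policy and an exploration cost of $\xi T/2$. Chen, Li and Saunders (2025) obtained the optimal policy, value function and Lagrange multiplier under regime switching. Their formulation mentions a feasible set of actions, and their empirical study restricts leverage and short selling. Their main theorem, however, covers only the feasible set $\mathbb R$.

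Recent work has approached constraints in several ways. Li, Wang and Zhou (2026) point out that constraining the support of the policy makes the Hamilton-Jacobi-Bellman (HJB) equation much harder to analyze. They solve an auxiliary problem without entropy, in which only the mean of a Gaussian policy must be nonnegative. Zhang, Li and Zhang (2026) extend that approach to regime switching. In both papers, sampled portfolios may be infeasible. Support constraints have been studied for expected utility by Chau, Nguyen and Nguyen (2024) and Nguyen and Nkuize (2026). Wang and Zhang (2026) characterize an equilibrium MV policy supported on an interval, assuming that their extended HJB system has a smooth solution. The general theory of Tang, Zhang and Zhou (2022) assumes ellipticity, which fails when the investor may hold no stock.

In this paper, we solve the precommitted EMVRS problem with the constraint imposed on the support. Our results go beyond Chen et al. (2025) and Zhang et al. (2026) in three respects. First, all sampled portfolios are feasible, and the only condition on the feasible sets is positive volume, without which no policy density exists. Existence, smoothness and strict convexity of the HJB solution are proved, as is admissibility of the resulting feedback. Second, we determine the exact range of attainable targets and solve the mean-constrained problem throughout that range. Third, we quantify how constraints change the cost of exploration: to first order, a strictly binding direction costs twice as much as a free one.

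The main obstacle is that the Hamiltonian can be singular where the second derivative of the value function vanishes. We keep this derivative positive by comparing marginal values at two wealth levels. The two-point technique goes back to Kruzhkov (see Andrews and Clutterbuck, 2009), and we combine it with a barrier of Hopf type. Bai and Miao (2026) prove smoothness and strict convexity for a different scalar problem, with exit times and without entropy. Our cost asymptotics use Laplace's method and the standard link between epi-convergence and proximal maps (Rockafellar and Wets, 1998).

Section 2 describes the market and recalls the unconstrained solution. Section 3 states our two theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Problem Formulation

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion, $\bar W$ a scalar Brownian motion, and $\alpha$ a Markov chain on $\{1,\dots,l\}$ with generator $Q=(q_{ij})$ and $\alpha_0=i_0$. These processes are independent, and $\{\mathcal F_t\}$ is their augmented filtration. We write $Qv(i)=\sum_jq_{ij}v(j)$.

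In regime $i$, the bond has interest rate $r(t,i)$. The $d$ stocks have excess return vector $b(t,i)$ and invertible volatility matrix $\sigma(t,i)$. All three coefficients are continuous in $t$. Put $\rho=\sigma^{-1}b$ and $\Sigma=\sigma\sigma^\top$. We omit the arguments $(t,i)$ or $(t,\alpha_t)$ when they are clear.

The amounts invested in the stocks in regime $i$ must lie in a **feasible set** $\mathcal U_i\subseteq\mathbb R^d$. Throughout, $\mathcal U_i$ is a Borel set of positive, possibly infinite, Lebesgue measure.

**Definition 2.1.** A *classical control* is a process $u$, progressively measurable for the filtration of $(W,\alpha)$, such that $u_t\in\mathcal U_{\alpha_t}$ and $\mathbb E\int_0^T|u_t|^2dt<\infty$. Its portfolio value satisfies
$$dX^u_t=(rX^u_t+b\cdot u_t)\,dt+\sigma^\top u_t\cdot dW_t,\qquad X_0^u=x_0.$$

Given a target $z$ and a Lagrange multiplier $\lambda\in\mathbb R$, we write $\theta=z-\lambda$.

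**Problem 2.1 (Classical problem).** Minimize $\mathbb E(X^u_T-\theta)^2-\lambda^2$ over classical controls.

### 2.2 The EMVRS Problem

For a density $\pi$, let $\operatorname{Ent}(\pi)=\int\pi\log\pi\,du$. We denote relative entropy by $\operatorname{KL}$.

**Definition 2.2.** An *admissible policy distribution* is a progressively measurable process of probability densities $\pi_t$ on $\mathcal U_{\alpha_t}$ with
$$\mathbb E\int_0^T\Big(\int|u|^2\pi_t(u)\,du+|\operatorname{Ent}(\pi_t)|\Big)dt<\infty .$$

Let $\bar u_t$ be the mean of $\pi_t$, and let $\varsigma_t=(\int|\sigma^\top(u-\bar u_t)|^2\pi_t(u)\,du)^{1/2}$. The exploratory portfolio value satisfies
$$dX^\pi_t=(rX^\pi_t+b\cdot\bar u_t)\,dt+\sigma^\top\bar u_t\cdot dW_t+\varsigma_t\,d\bar W_t. \tag{2.1}$$
For an exploration weight $\xi>0$, the value of $\pi$ is
$$V^\pi(t,x,i)=\mathbb E\Big[(X^\pi_T-\theta)^2+\xi\int_t^T\operatorname{Ent}(\pi_s)\,ds\,\Big|\,X^\pi_t=x,\alpha_t=i\Big]-\lambda^2,$$
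and $V^*=\inf_\pi V^\pi$.

**Remark 2.1.** The separate exploration noise $\bar W$ follows Dai, Dong and Jia (2023). Chen et al. (2025) use a single Brownian motion with coefficient $(\int|\sigma^\top u|^2\pi_t\,du)^{1/2}$. The generators coincide, and Theorem 3.1 and its proof apply unchanged to either version.

Let $P$ and $\bar P$ solve
$$\dot P+(2r-|\rho|^2)P+QP=0,\qquad \dot{\bar P}+2r\bar P+Q\bar P=0,\qquad P(T,i)=\bar P(T,i)=1. \tag{2.2}$$
The Feynman-Kac formula gives $0<P\le\bar P$.

**Theorem 2.1 (Chen et al., 2025, Theorem 3.1).** *Let $d=1$ and $\mathcal U_i=\mathbb R$ for all $i$. There are functions $H,C,D$ of $(t,i)$, determined by linear ordinary differential equations, such that*
$$V^*=P(x-\theta H)^2+\theta^2C+D-\lambda^2,\qquad \pi^*=\mathcal N\Big(-\frac\rho\sigma(x-\theta H),\frac{\xi}{2\sigma^2P}\Big).$$
*The optimal multiplier is $\lambda^*=z+(z-PHx_0)/(PH^2+C-1)$, evaluated at $(0,i_0)$.*

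## 3 Constrained Exploratory Mean-Variance with Regime Switching Problem

### 3.1 Extension to the EMVRS Problem

We now allow any $d$ and any feasible sets as in Section 2.1.

**Problem 3.1 (Constrained EMVRS Problem).** Minimize $V^\pi(0,x_0,i_0)$ over admissible policy distributions.

For $p\in\mathbb R$ and $A>0$, define
$$f(u)=p\,b\cdot u+\tfrac A2|\sigma^\top u|^2,\qquad F(t,i,p,A)=-\xi\log\int_{\mathcal U_i}e^{-f(u)/\xi}du,\qquad \Gamma=e^{(F-f)/\xi}\mathbf 1_{\mathcal U_i}.$$
Every density $\pi$ on $\mathcal U_i$ with a finite second moment satisfies the Gibbs identity
$$\int f\pi\,du+\xi\operatorname{Ent}(\pi)=F+\xi\operatorname{KL}(\pi\,|\,\Gamma). \tag{3.1}$$
The HJB system is therefore
$$v_t+rxv_x+Qv+F(t,i,v_x,v_{xx})=0,\qquad v(T,x,i)=(x-\theta)^2-\lambda^2. \tag{3.2}$$
Let $\mathcal V$ be the class of functions $v$ such that, in every regime,
$$v\in C^{1,2}([0,T]\times\mathbb R),\quad v_x\in C^{1,2}([0,T)\times\mathbb R),\quad v_{xx}>0,\quad cx^2-K\le v\le K(1+x^2)$$
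for some $c,K>0$.

To describe the attainable targets, let $b_-(t,i)$ and $b_+(t,i)$ be the Lebesgue essential infimum and supremum of $b(t,i)\cdot u$ over $\mathcal U_i$. Define the extended real numbers
$$z_\pm=\mathbb E\Big[x_0e^{\int_0^Tr\,ds}+\int_0^Te^{\int_t^Tr\,ds}\,b_\pm(t,\alpha_t)\,dt\Big].$$

**Theorem 3.1.** *Let $\mathcal U_1,\dots,\mathcal U_l\subseteq\mathbb R^d$ be Borel sets of positive Lebesgue measure, and let $\xi>0$.*

*(i) For every $\lambda$, the optimal value function $V^*$ is the unique solution of (3.2) in $\mathcal V$. It satisfies $0<V^*_{xx}\le2\bar P$. If all $\mathcal U_i$ are convex, then also $V^*_{xx}\ge2P$.*

*(ii) Problem 3.1 has a unique optimal policy distribution, up to null sets. It is generated by the feedback*
$$\pi^*(\cdot\,;t,x,i)=\mathcal N\Big(-\frac{V^*_x}{V^*_{xx}}\Sigma^{-1}b,\ \frac{\xi}{V^*_{xx}}\Sigma^{-1}\Big)\ \text{ conditioned on }\mathcal U_i, \tag{3.3}$$
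*under which (2.1) has a unique strong solution. For every admissible $\pi$ started at $(t,x,i)$,*
$$V^\pi(t,x,i)-V^*(t,x,i)=\xi\,\mathbb E\int_t^T\operatorname{KL}\big(\pi_s\,|\,\pi^*(\cdot\,;s,X^\pi_s,\alpha_s)\big)ds. \tag{3.4}$$

*(iii) Suppose $\mathbb E\int_0^T|b(t,\alpha_t)|\,dt>0$. An admissible policy with $\mathbb EX_T^\pi=z$ exists if and only if $z_-<z<z_+$. For each such $z$, exactly one multiplier $\lambda^*$ gives $\mathbb EX_T^{\pi^*}=z$. It is the unique maximizer of $\lambda\mapsto V^*(0,x_0,i_0)$. The corresponding policy is the unique minimizer of*
$$\operatorname{Var}(X^\pi_T)+\xi\,\mathbb E\int_0^T\operatorname{Ent}(\pi_t)\,dt\quad\text{subject to}\quad\mathbb EX^\pi_T=z. \tag{3.5}$$

If the hypothesis of (iii) fails, all policies have the same expected terminal wealth.

**Remark 3.1.** For $d=1$ and $\mathcal U_i=\mathbb R$, the quadratic function in Theorem 2.1 solves (3.2) and lies in $\mathcal V$. Theorem 3.1 therefore contains Theorem 2.1, and the bound $2P$ is attained. If all $\mathcal U_i$ are bounded, then $X_T^\pi-xe^{\int_t^Tr\,ds}$ is bounded in $L^2$ uniformly in $x$ and $\pi$, and $\operatorname{Ent}$ is bounded below. Hence $V^*=\bar Px^2+O(1+|x|)$, so the bound $2\bar P$ is also sharp.

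**Remark 3.2.** A quadratic ansatz cannot prove Theorem 3.1. If $V^*$ were quadratic in $x$ for all $(t,i)$, then (3.2) would make $F$ quadratic in $p$ at $A=V^*_{xx}$. Where $b\ne0$, the function $F_p=\int b\cdot u\,\Gamma\,du$ would be affine and strictly decreasing, and would take every real value. This is impossible if $b\cdot u$ is bounded on one side over $\mathcal U_i$, as it is for a single stock without short selling.

### 3.2 Cost of Exploration Theorem

In this section the feasible sets are closed and convex. Problem 2.1 then has a unique solution $u^0$ (see Section A.4), with wealth $X^0$. Write $X^*=X^{\pi^*}$. As in Wang and Zhou (2020), the cost of exploration is the loss in the original objective:
$$\operatorname{Cost}(\xi)=\mathbb E(X^*_T-\theta)^2-\mathbb E(X^0_T-\theta)^2.$$
Define the adjoint processes of the classical problem by
$$Y_t=2\,\mathbb E\big[e^{\int_t^Tr\,ds}(X^0_T-\theta)\,\big|\,\mathcal F_t\big],\qquad d\langle Y,W\rangle_t=Z_t\,dt,\qquad g_t=\rho Y_t+Z_t. \tag{3.6}$$
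The vector $\sigma g_t$ is the marginal cost of the stock holdings, and $u^0_t$ minimizes $u\mapsto\sigma g_t\cdot u$ over $\mathcal U_{\alpha_t}$. The **number of strictly binding directions** is
$$k_t=d-\dim\operatorname*{arg\,min}_{u\in\mathcal U_{\alpha_t}}\sigma g_t\cdot u .$$
For a box or an orthant, $k_t$ is the number of nonzero entries of $\sigma g_t$.

**Theorem 3.2.** *Suppose that all $\mathcal U_i$ are closed and convex.*

*(i) For every $\xi>0$, every $\lambda$ and every classical control $u$,*
$$\mathbb E(X^*_T-\theta)^2-\mathbb E(X^u_T-\theta)^2+\mathbb E(X^*_T-X^u_T)^2\le d\xi T. \tag{3.7}$$
*Moreover, $0\le\operatorname{Cost}(\xi)\le d\xi T$ and $\mathbb E(X_T^*-X_T^0)^2\le d\xi T/2$.*

*(ii) If all $\mathcal U_i$ are polyhedra, then for fixed $\lambda$,*
$$\lim_{\xi\downarrow0}\frac{\operatorname{Cost}(\xi)}{\xi}=\frac12\,\mathbb E\int_0^T(d+k_t)\,dt,\qquad \lim_{\xi\downarrow0}\frac{\mathbb E(X^*_T-X^0_T)^2}{\xi}=\frac12\,\mathbb E\int_0^T(d-k_t)\,dt.$$

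Taking $\lambda=\lambda^*$ in (3.7) shows that $\operatorname{Var}(X_T^*)$ exceeds the classical constrained minimum variance at the same target by at most $d\xi T$.

**Remark 3.3.** Let $r=0$ and $\mathcal U_i=\mathbb R^d_+$, and let $\hat u(t,i)$ minimize $\frac12u^\top\Sigma u-b\cdot u$ over $\mathbb R_+^d$. If $x_0<\theta$, the classical solution is $u^0=(\theta-X^0)\hat u$, with $X^0<\theta$ (see Hu et al., 2022). Here (3.6) gives
$$\sigma g_t=2\,\mathbb E\big[e^{-\int_t^Tb\cdot\hat u\,ds}\,\big|\,\alpha_t\big](\theta-X_t^0)(\Sigma\hat u-b).$$
Thus $k_t$ is the number of positive entries of $(\Sigma\hat u-b)(t,\alpha_t)$, and both limits are explicit. If instead $x_0>\theta$ and all excess returns are positive, then $u^0=0$, $\sigma g=2(x_0-\theta)b$ and $k_t=d$. In that case $\operatorname{Cost}(\xi)\sim d\xi T$, so the constant in (i) cannot be lowered.

## 4 Conclusion

We solved the EMVRS problem for all Borel feasible sets that can carry a policy density. The quadratic value function of the unconstrained problem is replaced by a strictly convex classical solution of the HJB system. Its first two derivatives determine a conditioned Gaussian policy. Under convex constraints, the cost of exploration is at most twice its unconstrained value $d\xi T/2$. Under polyhedral constraints, its first-order coefficient is determined by the classical optimum.

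Our constraints concern amounts invested and do not depend on wealth. Wealth-dependent feasible sets, and the convergence of learning algorithms based on (3.3), are left for future work.

## Appendix A. Proofs and Derivations

The letters $c$ and $K$ denote positive constants that may change between lines. We write $\|r\|$ and $\|\rho\|$ for supremum norms.

### A.1 Preliminary Estimates

Nonnegativity of relative entropy with respect to a Gaussian density gives, for every $\delta>0$,
$$\operatorname{Ent}(\pi)\ge-\delta\int|\sigma^\top u|^2\pi\,du-K_\delta. \tag{A.1}$$

**Lemma A.1.** *Let $dX_s=(rX_s+\beta_s)ds+dN_s$ with $X_t=x$. Suppose $N$ is a continuous local martingale, $d\langle N\rangle_s=\nu_s^2ds$ and $|\beta_s|\le\|\rho\||\nu_s|$. If $\tau\in[t,T]$ is a stopping time with $\mathbb E\int_t^\tau\nu_s^2ds<\infty$, then*
$$\mathbb E\sup_{t\le s\le\tau}X_s^2\le K\Big(x^2+\mathbb E\int_t^\tau\nu_s^2ds\Big),\qquad \mathbb E\int_t^\tau\nu_s^2ds\le K\,\mathbb EX_\tau^2.$$

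**Proof.** The first bound follows from the inequalities of Doob and Gronwall. For $\kappa=2\|r\|+2\|\rho\|^2$, the drift of $e^{\kappa s}X_s^2$ is
$$e^{\kappa s}\big[(\kappa+2r)X_s^2+2X_s\beta_s+\nu_s^2\big]\ge\tfrac12\nu_s^2.$$
Taking expectations gives the second bound. ∎

The function $F$ is smooth in $(p,A,b,\sigma)$ for $A>0$ and invertible $\sigma$. Write
$$\beta=F_p=\int b\cdot u\,\Gamma\,du,\qquad a=F_A=\tfrac12\int|\sigma^\top u|^2\,\Gamma\,du>0.$$

**Lemma A.2.** *The following hold. The constants depend on the market coefficients only through bounds on $b,\sigma,\sigma^{-1}$.*

*(a) $\beta^2\le2|\rho|^2a$.*

*(b) $\beta_p\le0$. If $\mathcal U_i$ is convex, then $\beta_p\ge-|\rho|^2/A$.*

*(c) $a\ge c_M>0$ whenever $|p|\le M$ and $0<A\le M$.*

*(d) $\sqrt a\le K_0|p|/A+K_\varepsilon$ whenever $\varepsilon\le A\le1/\varepsilon$, where $K_0$ does not depend on $\varepsilon$.*

**Proof.** Part (a) is the Cauchy-Schwarz inequality, since $b\cdot u=\rho\cdot\sigma^\top u$.

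For (b), note that $\beta_p=-\operatorname{Var}_\Gamma(b\cdot u)/\xi$. Conditioning a Gaussian law on a convex set does not increase the variance of any linear function (Brascamp and Lieb, 1976). In the convex case this variance is therefore at most $\xi|\rho|^2/A$.

Apply (3.1) to the uniform density on a fixed bounded subset of $\mathcal U_i$ of positive measure. This gives $F\le K(1+|p|+A)$. In the range of (c), $\Gamma$ is thus uniformly bounded on the unit ball. A fixed small ball around the origin then has mass at most $1/2$, which proves (c).

Finally, $Aa+p\beta+\xi\operatorname{Ent}(\Gamma)=F$. In the range of (d), (A.1) and (a) give
$$\xi\operatorname{Ent}(\Gamma)\ge-\tfrac A2a-K_\varepsilon,\qquad |p\beta|\le\tfrac A4a+2|\rho|^2p^2/A.$$
Hence $a\le(8\|\rho\|^2+1)p^2/A^2+K_\varepsilon$. ∎

### A.2 Solution of the HJB System

We use two results on linear backward parabolic equations in a rectangle. The parabolic boundary consists of the two lateral sides and the side $t=T$. In both results, $a\ge c>0$.

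**(R1)** (Ladyzhenskaya et al., 1968, Chapter III, §§7 and 10.) Let $w\in C_tL^2_x\cap L^2_tH^1_x$ be a weak solution of $w_t+(aw_x+a_1w+a_0)_x=0$ with bounded measurable coefficients. If its parabolic boundary data are Hölder continuous, then $w$ is Hölder continuous on the closed rectangle. Away from the lateral sides, a Hölder norm is bounded in terms of $c$, the coefficient bounds, $\sup|w|$ and the terminal data.

**(R2)** A $W^{1,2}_2$ solution of $p_t+ap_{xx}=a_0$ with Hölder continuous $a,a_0$ is classical off the parabolic boundary (ibid., §12). There, $p_{xx}$ and its Hölder seminorm in $x$ are locally bounded in terms of $c$, $\sup|p|$ and the Hölder norms of $a,a_0$ in $x$ alone (Brandt, 1969).

**Lemma A.3.** *System (3.2) has a solution $v\in\mathcal V$ with $|v_x|\le K(1+|x|)$ and $v_{xx}\le2\bar P$. If all $\mathcal U_i$ are convex, then $v_{xx}\ge2P$.*

**Proof.** We construct $p=v_x$, which should satisfy
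$$p_t+a\,p_{xx}+(\beta+rx)p_x+rp+Qp=0,\qquad p(T,x,i)=2(x-\theta), \tag{A.2}$$
with $a,\beta$ evaluated at $(t,i,p,p_x)$.

*Step 1: Truncated problems.* For large $n$, replace $r,b,\sigma$ by their piecewise linear interpolants on the mesh $T/n$. In Steps 1 to 4, the functions $P,\bar P,a,\beta$ refer to these coefficients. Lemma A.2 holds uniformly in $n$.

Define $a_n,\beta_n$ by evaluating $a,\beta$ at the projection of $(p,A)$ onto $[-n,n]\times[1/n,n]$. They are bounded and Lipschitz, and $a_n$ has a positive lower bound. We solve (A.2) with these coefficients on $|x|<n$, subject to
$$p_x(t,\pm n,i)=2\bar P(t,i).$$

Freeze the arguments of $a_n,\beta_n$ at $(\tilde p,\tilde p_x)$, where $\tilde p\in\mathbb X=L^2(0,T;H^1(-n,n))^l$. The unknown $\hat p=p-2\bar P(x-\theta)$ then satisfies a linear system with zero terminal and Neumann data. Its source $f_0$ is bounded independently of $\tilde p$. Multiplying by $\hat p_{xx}-\hat p$, integrating in $x$ and summing over regimes gives
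$$-\frac d{dt}\|\hat p\|_{H^1}^2+c_n\|\hat p_{xx}\|_{L^2}^2\le K_n\big(\|\hat p\|_{H^1}^2+\|f_0\|_{L^2}^2\big).$$
Gronwall's inequality and the method of continuity yield a unique $W^{1,2}_2$ solution, bounded in that space independently of $\tilde p$.

The map $\tilde p\mapsto p$ has relatively compact range in $\mathbb X$ by the Aubin-Lions lemma. It is also continuous. Indeed, along a subsequence the frozen coefficients converge boundedly almost everywhere and the solutions converge weakly in $W^{1,2}_2$, so uniqueness identifies the limit. Schauder's theorem gives a fixed point $p$.

In one space dimension, $W^{1,2}_2$ functions are Hölder continuous. The derivative $w=p_x$ solves
$$w_t+\big(a_nw_x+(\beta_n+rx)w+rp+Qp\big)_x=0 \tag{A.3}$$
weakly and equals $2\bar P$ on the parabolic boundary. By (R1), $w$ is Hölder continuous on the closed rectangle. By (R2), $p$ is classical on $[0,T)\times(-n,n)$.

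*Step 2: Slope bounds.* For a function $\ell(t,i)$ and $-n\le y\le x\le n$, set
$$\Theta=p(t,x,i)-p(t,y,i)-\ell(t,i)(x-y).$$
Superscripts $x,y$ indicate where $a_n,\beta_n$ are evaluated. At an interior critical point in $(x,y)$, both slopes of $p$ equal $\ell$. Subtracting the two equations there gives
$$0=\Theta_t+r\Theta+Q\Theta+a^x\Theta_{xx}+a^y\Theta_{yy}+\mathcal R, \tag{A.4}$$
where
$$\mathcal R=(\beta^x-\beta^y)\ell+(\dot\ell+2r\ell+Q\ell)(x-y).$$

Fix $\kappa>\|r\|$ and $0<\varepsilon<1/2$. First take $\ell=2(1+\varepsilon)\bar P$, and suppose $e^{\kappa t}\Theta$ has a positive maximum over $(t,x,y,i)$. It cannot occur at $t=T$ or at $x=y$. The Neumann condition excludes $x=n$ and $y=-n$. At the maximum, $\Theta_t+r\Theta\le(r-\kappa)\Theta<0$, and the next three terms in (A.4) are nonpositive. Also $\mathcal R\le0$, by (2.2) and Lemma A.2(b). This contradicts (A.4), so $p_x\le2\bar P$.

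Next take $\ell=0$. Then $\mathcal R=0$, and the same argument at a negative minimum gives $p_x\ge0$.

In the convex case, take $\ell=2(1-\varepsilon)P<2\bar P$, which lies in $[1/n,n]$ for large $n$. At a negative minimum we have $0\le p(t,x,i)-p(t,y,i)<\ell(x-y)$. Lemma A.2(b) gives $\beta^x-\beta^y\ge-|\rho|^2(x-y)$. Hence $\mathcal R\ge0$ by (2.2), again contradicting (A.4). Thus $p_x\ge2P$.

*Step 3: Growth.* We claim that, uniformly for large $n$,
$$|p|\le K(1+|x|),\qquad \operatorname{sgn}(x)\,p\ge c|x|-K. \tag{A.5}$$
Choose $\Lambda$, independent of $n$, with $2/\Lambda\le2\bar P\le\Lambda/2$. Set
$$\kappa=\sqrt2\|\rho\|K_0+2\|r\|,\qquad A_+(t)=\Lambda e^{\kappa(T-t)},\qquad A_-=1/A_+,\qquad \chi(s)=\log(1+e^s).$$
For a positive function $\eta(t)$ chosen below, put $s=x+\eta(t)$ and
$$\Phi=A_+\chi(s)-A_-\chi(-s),\qquad G=A_+\chi(s)+A_-\chi(-s).$$
Then
$$A_-\le\Phi_x\le A_+,\qquad |\Phi|\le G,\qquad |s|\Phi_x\le G+K,\qquad \Phi_t=-\kappa G+\dot\eta\,\Phi_x.$$
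Evaluate $a_n,\beta_n$ at $(\Phi,\Phi_x)$. Lemma A.2(a),(d) and the exponential decay of $\chi''$ give
$$a_n\Phi_{xx}\le K,\qquad|\beta_n|\Phi_x\le\sqrt2\|\rho\|K_0G+K.$$
Consequently,
$$\Phi_t+a_n\Phi_{xx}+(\beta_n+rx)\Phi_x+r\Phi\le K+(\dot\eta+\|r\|\eta)\Phi_x, \tag{A.6}$$
with $K$ independent of $\eta$ and $n$. Choose $\eta$ to solve $\dot\eta+\|r\|\eta=-(K+1)A_+(0)$ with $\eta(T)=|\theta|+1$. The right side of (A.6) is then negative.

At $t=T$, we have $\Phi\ge2s>p$. For large $n$, we also have $\Phi_x(t,-n)<2\bar P<\Phi_x(t,n)$. Suppose $\max_{x,i}(p-\Phi)$ vanishes at some time, and take the largest such time. The maximum is attained at an interior $x$, where
$$p=\Phi,\quad p_x=\Phi_x,\quad p_{xx}\le\Phi_{xx},\quad p_t\le\Phi_t,\quad Qp\le0.$$
The equation for $p$ now contradicts (A.6). Hence $p\le\Phi$.

The function $-p(t,-x,i)$ solves the same problem with $-\mathcal U_i$ and $-\theta$. Applying the bound to it completes the proof of (A.5).

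*Step 4: Strict convexity for arbitrary feasible sets.* Fix $R_0$ and $|\hat x|\le R_0$. By (A.5), there is $R>R_0+1$ such that, for all $t,i$ and large $n$,
$$p(t,R,i)-p(t,R_0+1,i)\ge1,\qquad p(t,-R_0-1,i)-p(t,-R,i)\ge1. \tag{A.7}$$
On $[-R,R]$, both $p$ and $p_x$ are bounded uniformly in $n$. Lemma A.2(a),(c) therefore gives $|\beta_n+rx|\le K_1a_n$ there, with $K_1$ independent of $n$. No upper bound on $a_n$ is needed.

On the triangle $-R\le y\le x\le R$, define
$$\mathcal M=\partial_t+a^x\partial_{xx}+(\beta^x+rx)\partial_x+a^y\partial_{yy}+(\beta^y+ry)\partial_y.$$
Let $\kappa=\|r\|+\max_i|q_{ii}|$ and $\Delta=e^{\kappa(T-t)}[p(t,x,i)-p(t,y,i)]$. Since $\Delta\ge0$ in every regime,
$$\mathcal M\Delta=-(\kappa+r)\Delta-Q\Delta\le0.$$
Take $N=(K_1+2)e^{2R}$ and define
$$\varphi=2-e^{\hat x-x}-e^{y-\hat x},\qquad\Psi=\frac{e^{N\varphi}-1}{Ne^{2N}}.$$
Direct differentiation gives
$$\Psi_{xx}=(Ne^{\hat x-x}-1)|\Psi_x|>K_1|\Psi_x|,\qquad\Psi_{yy}=(Ne^{y-\hat x}-1)|\Psi_y|>K_1|\Psi_y|.$$
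Thus $\mathcal M\Psi>0$.

We have $\Psi\le\varphi^+\le x-y$, so $\Psi\le\Delta$ on the diagonal and at $t=T$. If $\Psi>0$, then $y<\hat x+1$ and $x>\hat x-1$. At such points on the sides $x=R$ and $y=-R$, monotonicity and (A.7) give $\Delta\ge1\ge\Psi$. So $\Psi\le\Delta$ on these sides too.

Since $\mathcal M(\Delta-\Psi)<0$, the function $\Delta-\Psi$ cannot have a negative minimum elsewhere. Hence $\Delta\ge\Psi$. Set $y=\hat x$, divide by $x-\hat x$ and let $x\downarrow\hat x$. This gives
$$p_x(t,\hat x,i)\ge e^{-\kappa T-2N},$$
uniformly in $t$, $i$, $|\hat x|\le R_0$ and large $n$.

*Step 5: Passage to the limit.* On each bounded rectangle, $(p,p_x)$ stays in a compact subset of $\mathbb R\times(0,\infty)$ independent of $n$. The truncation is therefore eventually inactive there, and (A.3) has uniformly bounded, uniformly elliptic coefficients. By (R1), $p_x$ is uniformly Hölder continuous, up to $t=T$.

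The function $p$ is uniformly Lipschitz in $x$ and satisfies
$$p_t=-(F+rxp)_x-Qp.$$
Averaging over a space interval of length $|t-t'|^{1/2}$ shows that $|p(t,x,i)-p(t',x,i)|\le K|t-t'|^{1/2}$ locally. By (R2), $p_{xx}$ is uniformly bounded and Hölder continuous in $x$ on compact subsets of $[0,T)\times\mathbb R$.

Along a subsequence, $p$ and $p_x$ converge locally uniformly on $[0,T]\times\mathbb R$. For $t<T$, interpolation gives locally uniform convergence of $p_{xx}$, and the equation gives that of $p_t$. The limit solves (A.2) with the original coefficients and retains the bounds of Steps 2 to 4.

Finally, set $v(t,x,i)=\int_0^xp(t,y,i)\,dy+v_0(t,i)$, where
$$\dot v_0+Qv_0+F\big(t,i,p(t,0,i),p_x(t,0,i)\big)=0,\qquad v_0(T,i)=\theta^2-\lambda^2.$$
Integrating (A.2) in $x$ gives (3.2), and (A.5) gives the growth required in $\mathcal V$. ∎

All estimates in this proof are locally uniform in $(\theta,\lambda)$.

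### A.3 Proof of Theorem 3.1

**Proof of (i) and (ii).** Let $v\in\mathcal V$ be any solution of (3.2), and let $\Gamma^v$ denote $\Gamma$ evaluated at $(v_x,v_{xx})$. Completing the square shows that $\Gamma^v$ has the form (3.3).

For an admissible $\pi$, Itô's formula and (3.1) show that
$$v(s,X_s^\pi,\alpha_s)+\xi\int_t^s\big[\operatorname{Ent}(\pi_{s'})-\operatorname{KL}(\pi_{s'}\,|\,\Gamma^v)\big]ds' \tag{A.8}$$
is a local martingale. Stop when $|X^\pi|$ reaches $n$, take expectations and let $n\to\infty$. Lemma A.1 and quadratic growth give dominated convergence for $v$. The entropy is integrable, and monotone convergence applies to the KL term. This proves (3.4) with $v$ and $\Gamma^v$ in place of $V^*$ and $\pi^*$.

We next show that $\Gamma^v$ generates an admissible policy. The closed-loop coefficients are locally Lipschitz in $x$, locally uniformly in $s<T$. So there is a unique strong solution $X$ up to explosion. Let
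$$\tau_n=\inf\{s:|X_s|\ge n\}\wedge(T-1/n).$$
By (A.8), the lower bound on $v$ and (A.1),
$$v(t,x,i)\ge c\,\mathbb EX_{\tau_n}^2-\xi\delta\,\mathbb E\int_t^{\tau_n}2a\,ds-K_\delta.$$
Lemma A.1 gives $\mathbb E\int_t^{\tau_n}2a\,ds\le K\,\mathbb EX_{\tau_n}^2$. Choosing $\delta$ small, we obtain
$$\mathbb E\sup_{s\le\tau_n}X_s^2+\mathbb E\int_t^{\tau_n}a\,ds\le K \tag{A.9}$$
uniformly in $n$. Thus $X$ does not explode and extends continuously to $T$.

By (A.1) and (A.9), the negative part of $\operatorname{Ent}(\Gamma^v)$ is integrable. By (A.8), $\mathbb E\int_t^{\tau_n}\operatorname{Ent}(\Gamma^v)\,ds$ is bounded above, so the positive part is integrable too. The policy is therefore admissible, and (3.4) gives $v=V^*$. Together with Lemma A.3, this proves (i).

For any optimal policy, the KL term in (3.4) vanishes. Its wealth then solves the closed-loop equation, and pathwise uniqueness completes (ii).

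We record one consequence. By (A.2), $e^{\int_0^tr\,ds}V_x^*(t,X_t^*,\alpha_t)$ is a local martingale. It is dominated by $K(1+\sup|X^*|)$, so
$$V_x^*(t,X_t^*,\alpha_t)=2\,\mathbb E\big[e^{\int_t^Tr\,ds}(X_T^*-\theta)\,\big|\,\mathcal F_t\big]. \tag{A.10}$$

**Proof of (iii).** Put $\mathcal J(\pi)=\mathbb E[(X_T^\pi)^2+\xi\int_0^T\operatorname{Ent}(\pi_t)dt]$. By (A.1) and Lemma A.1, $\mathcal J\ge-K$. The optimal policy $\pi^\theta$ is the unique minimizer of $\mathcal J(\pi)-2\theta\,\mathbb EX_T^\pi$. Let $M(\theta)$ be its expected terminal wealth. We show that $M$ is a bijection from $\mathbb R$ onto $(z_-,z_+)$.

*Continuity.* Let $\theta_n\to\theta$. The estimates of Lemma A.3 and uniqueness in $\mathcal V$ imply locally uniform convergence of the corresponding $V_x^*$ and $V_{xx}^*$. The closed-loop coefficients therefore converge locally uniformly. The limiting equation is locally Lipschitz and nonexplosive, so stopping and Gronwall's inequality give convergence in probability of $X_s^*$ for each $s<T$. The bound (A.9) holds uniformly along the sequence. It gives convergence of $\mathbb EX_s^*$, and also $\mathbb E|X_T^*-X_s^*|\le K\sqrt{T-s}$. Hence $M(\theta_n)\to M(\theta)$.

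*Injectivity.* Suppose $M(\theta_1)=M(\theta_2)$. The two optimality inequalities give $\mathcal J(\pi^{\theta_1})=\mathcal J(\pi^{\theta_2})$, so the policies coincide by uniqueness. Their log-densities are polynomials in $u$ that agree on a set of positive measure. Comparing linear terms gives $(V_x^{*,1}-V_x^{*,2})\,b=0$ along the common wealth process. By (A.10),
$$V_x^{*,1}-V_x^{*,2}=2(\theta_2-\theta_1)\,\mathbb E\big[e^{\int_t^Tr\,ds}\,\big|\,\mathcal F_t\big].$$
Since $b\ne0$ on a set of positive $dt\times d\mathbb P$ measure, $\theta_1=\theta_2$.

*Range.* Variation of constants and independence of the chain from the Brownian motions give
$$\mathbb EX_T^\pi=\mathbb E\Big[x_0e^{\int_0^Tr\,ds}+\int_0^Te^{\int_t^Tr\,ds}\,b\cdot\bar u_t\,dt\Big].$$
A density gives no mass to a hyperplane, so $b_-<b\cdot\bar u_t<b_+$ wherever $b\neq0$. Thus every attainable mean lies in $(z_-,z_+)$.

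Now consider the admissible policies proportional to $e^{\pm n\,b\cdot u}$ on $\mathcal U_{\alpha_t}\cap\{|u|\le j\}$, for large $j$. Letting $n\to\infty$ and then $j\to\infty$ shows that their terminal means approach $z_\pm$. For any admissible $\pi$ and $\theta>0$, optimality gives
$$M(\theta)\ge\mathbb EX_T^\pi-\frac{\mathcal J(\pi)+K}{2\theta}.$$
Hence $M(\theta)\to z_+$ as $\theta\to\infty$. In the same way, $M(\theta)\to z_-$ as $\theta\to-\infty$. This proves the bijection.

The required multiplier is $\lambda^*=z-M^{-1}(z)$. On policies with mean $z$, the value $V^\pi(0,x_0,i_0)$ equals the objective in (3.5) for every $\lambda$. So the optimizer for $\lambda^*$ is the unique solution of (3.5). For $\lambda\ne\lambda^*$, this policy has the same value but is not optimal. Therefore $V^*(0,x_0,i_0)$ is strictly smaller at $\lambda$ than at $\lambda^*$. ∎

### A.4 Proof of Theorem 3.2

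We begin with a finite-dimensional calculation. Let $\mathcal K\subseteq\mathbb R^d$ be closed and convex, with nonempty interior and $0\in\mathcal K$. Fix $g\in\mathbb R^d$. For a law $\nu$ with a finite second moment, write $y(\nu)=(m(\nu),s(\nu))$, where $m$ is its mean and $s=(\int|v-m|^2d\nu)^{1/2}$.

For $h\in\mathbb R^d$ and $A>0$, define the probability measure
$$\nu^\xi_{h,A}(dv)\propto\exp\Big(-\frac{g\cdot v}{\sqrt\xi}-h\cdot v-\frac A2|v|^2\Big)\mathbf 1_{\mathcal K/\sqrt\xi}(v)\,dv.$$
With $y=(m,s)=y(\nu^\xi_{h,A})$, put
$$I=g\cdot m/\sqrt\xi,\qquad J=h\cdot m+A|y|^2.$$
Write the density as a multiple of $e^{-\psi}$ on $\mathcal K'=\mathcal K/\sqrt\xi$. The function
$$c\mapsto\int_{c\mathcal K'}e^{-\psi(v)}dv=c^d\int_{\mathcal K'}e^{-\psi(cv)}dv$$
is nondecreasing. Differentiating at $c=1$ gives
$$I+J=\int v\cdot\nabla\psi\,d\nu^\xi_{h,A}\le d. \tag{A.11}$$
On a cone, the same calculation gives equality with the dimension. For linear $\psi$, this bound is familiar from simulated annealing (Kalai and Vempala, 2006).

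Define also
$$\phi_\xi(m,s)=\inf\Big\{\operatorname{Ent}(\nu)+\frac{g\cdot m}{\sqrt\xi}:\ \nu\text{ is a density on }\mathcal K/\sqrt\xi,\ m(\nu)=m,\ s(\nu)\le s\Big\}.$$
For fixed $\tau>0$, let $\Pi_\xi(\zeta)$ be the minimizer of $\tau\phi_\xi(y)+\frac12|y-\zeta|^2$.

**Lemma A.4.** *Suppose $\mathcal K$ is a polyhedron and $g\cdot v\ge0$ on $\mathcal K$. Let $k=d-\dim(\mathcal K\cap g^\perp)$.*

*(a) As $\xi\downarrow0$, $I\to k$ and $J\to d-k$, locally uniformly in $(h,A)\in\mathbb R^d\times(0,\infty)$.*

*(b) The function $\phi_\xi$ is proper, convex and lower semicontinuous. At $y=y(\nu^\xi_{h,A})$, we have $-(h,0)-Ay\in\partial\phi_\xi(y)$.*

*(c) The maps $\Pi_\xi$ are 1-Lipschitz, satisfy $|\Pi_\xi(0)|^2\le d\tau$, and converge pointwise as $\xi\downarrow0$.*

**Proof.** (a) Near the origin, $\mathcal K$ coincides with the polyhedral cone it generates. Write this cone as $\mathcal T=\{v:n_j\cdot v\ge0\text{ for all }j\}$. Set
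$$\mathcal G=\mathcal T\cap g^\perp,\qquad\mathcal S=\operatorname{span}\mathcal G,\qquad\mathcal G'=\{w\in\mathcal S^\perp:n_j\cdot w\ge0\text{ whenever }n_j\perp\mathcal S\}.$$
The cone $\mathcal G$ has dimension $d-k$. The cone $\mathcal G'$ contains the projection of $\mathcal T$ onto $\mathcal S^\perp$, so it has dimension $k$.

Each of the finitely many generators of $\mathcal T$ either lies in $\mathcal S$ or has positive inner product with $g$. By the triangle inequality, $g\cdot v\ge c\operatorname{dist}(v,\mathcal S)$ on $\mathcal T$.

Substitute $v=v_1+\sqrt\xi\,w$, with $v_1\in\mathcal S$ and $w\in\mathcal S^\perp$. For almost every $v_1$, we have $n_j\cdot v_1\ne0$ whenever $n_j\not\perp\mathcal S$. The indicator of $\mathcal K/\sqrt\xi$ therefore converges almost everywhere to that of $\mathcal G\times\mathcal G'$. The unnormalized densities are bounded by $Ke^{-c|w|-c|v_1|^2}$, locally uniformly in $(h,A)$.

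By dominated convergence, also along convergent sequences of parameters, all moments of $(v_1,w)$ converge to those of the law proportional to
$$e^{-h\cdot v_1-A|v_1|^2/2}\,\mathbf 1_{\mathcal G}(v_1)\ e^{-g\cdot w}\,\mathbf 1_{\mathcal G'}(w).$$
Applying the cone identity to each factor proves (a).

(b) Let $\gamma_\xi$ be the law proportional to $e^{-g\cdot v/\sqrt\xi-|v|}$ on $\mathcal K/\sqrt\xi$. By the same substitution, $\gamma_\xi$ converges weakly to the law $\gamma_0$ proportional to $e^{-|v|}$ on $\mathcal G$. For $\xi\ge0$, put
$$\hat\phi_\xi(m,s)=\inf\Big\{\operatorname{KL}(\nu\,|\,\gamma_\xi)-\int|v|\,d\nu:\ m(\nu)=m,\ s(\nu)\le s\Big\}.$$
For $\xi>0$, this differs from $\phi_\xi$ by a constant. Each $\hat\phi_\xi$ is proper and satisfies $\hat\phi_\xi(y)\ge-|y|$.

Laws with bounded second moments are tight and have uniformly integrable first moments. Second moments are weakly lower semicontinuous, and KL is jointly weakly lower semicontinuous. Hence
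$$\liminf_n\hat\phi_{\xi_n}(y_n)\ge\hat\phi_\xi(y)\qquad\text{whenever }(\xi_n,y_n)\to(\xi,y),\ \xi\ge0. \tag{A.12}$$

Entropy is convex along displacement interpolation between densities with finite second moments (McCann, 1997). This interpolation stays in $\mathcal K/\sqrt\xi$. Along it, the mean is affine and the standard deviation is convex. Thus $\phi_\xi$ is convex.

Since $|y(\nu)|^2=\int|v|^2d\nu$, the Gibbs identity shows that $y(\nu^\xi_{h,A})$ minimizes $\phi_\xi(y)+h\cdot m+\frac A2|y|^2$. This gives the stated subgradient.

(c) Proximal maps of proper, convex, lower semicontinuous functions are 1-Lipschitz. By (b), $\Pi_\xi(0)=y(\nu^\xi_{0,1/\tau})$. The bound at zero follows from (A.11) and $I\ge0$.

We show that $\hat\phi_\xi$ epi-converges to $\hat\phi_0$. The lower bound is (A.12). For the upper bound, take a competitor $\nu=f\gamma_0$ for $\hat\phi_0(m,s)$ with finite relative entropy. If $f$ is continuous with compact support, set $\nu_\xi=f\gamma_\xi/\int f\,d\gamma_\xi$. Weak convergence gives convergence of $\operatorname{KL}(\nu_\xi|\gamma_\xi)$, $\int|v|\,d\nu_\xi$ and $y(\nu_\xi)$ to the corresponding quantities for $\nu$.

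A general $f$ is approximated in these quantities by truncating to $(f\wedge j)\mathbf 1_{|v|\le j}$, approximating boundedly by continuous functions with compact support, and normalizing. A diagonal argument, using the points $(m(\nu_\xi),s\vee s(\nu_\xi))$, gives the upper bound.

The epi-limit $\hat\phi_0$ is convex. The functions $\tau\hat\phi_\xi+\frac12|\cdot-\zeta|^2$ are uniformly coercive and epi-converge to a strictly convex function. Their minimizers therefore converge (Rockafellar and Wets, 1998, Theorem 7.33). ∎

We can now prove the theorem.

**Proof of Theorem 3.2.** *Step 1: The wealth operator.* Let $\mathcal H$ be the Hilbert space of square-integrable progressive processes $y=(m,s)$ with values in $\mathbb R^{d+1}$. Let $\mathcal Ly\in L^2(\mathcal F_T)$ be the terminal value of
$$dX=(rX+\rho\cdot m)\,dt+m\cdot dW+s\,d\bar W,\qquad X_0=0.$$
By Lemma A.1,
$$c\|y\|\le\|\mathcal Ly\|\le K\|y\|. \tag{A.13}$$
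For $\zeta\in L^2(\mathcal F_T)$, let $Y^\zeta_t=\mathbb E[e^{\int_t^Tr\,ds}\zeta\,|\,\mathcal F_t]$. Let $Z^\zeta$ and $\bar Z^\zeta$ be the densities of its covariations with $W$ and $\bar W$. Itô's product rule gives
$$\mathcal L^*\zeta=(\rho Y^\zeta+Z^\zeta,\ \bar Z^\zeta). \tag{A.14}$$

By (A.13), Problem 2.1 minimizes a continuous, strongly convex functional over a nonempty closed convex set. It therefore has a unique solution $u^0$. Since $X^0$ depends only on $(W,\alpha)$, we have $2\mathcal L^*(X^0_T-\theta)=(g,0)$.

Replace $u^0$ on an arbitrary progressive set by points from countable dense subsets of the feasible sets. The first-order condition then gives, almost everywhere,
$$g_t\cdot v\ge0\quad\text{for all }v\in\mathcal K_t:=\sigma^\top(\mathcal U_{\alpha_t}-u^0_t). \tag{A.15}$$

*Step 2: Two identities.* Let $p_t$ and $A_t$ be $V_x^*$ and $V_{xx}^*$ evaluated at $(t,X_t^*,\alpha_t)$. By (A.10), Itô's formula and (A.14),
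$$2\mathcal L^*(X_T^*-\theta)=(\rho p+A\sigma^\top\bar u,\ A\varsigma).$$
Define
$$y^\xi=\frac{(\sigma^\top(\bar u-u^0),\ \varsigma)}{\sqrt\xi},\qquad h^\xi=\frac{\rho p+A\sigma^\top u^0-g}{\sqrt\xi}.$$
Then $X_T^*-X_T^0=\sqrt\xi\,\mathcal Ly^\xi$. Subtracting the two adjoint formulas gives
$$2\mathcal L^*\mathcal Ly^\xi=(h^\xi,0)+Ay^\xi. \tag{A.16}$$

If $u$ has law $\pi_t^*$, then $\sigma^\top(u-u^0_t)/\sqrt\xi$ has law $\nu^\xi_{h^\xi_t,A_t}$, built from $(\mathcal K_t,g_t)$. Its mean and standard deviation form $y_t^\xi$. Let $I_t,J_t$ be the associated quantities. Pairing (A.16) with $y^\xi$, and expanding the square in the definition of the cost, gives
$$\mathbb E(X_T^*-X_T^0)^2=\frac\xi2\,\mathbb E\int_0^TJ_t\,dt,\qquad\operatorname{Cost}(\xi)=\xi\,\mathbb E\int_0^T\Big(I_t+\frac{J_t}2\Big)dt. \tag{A.17}$$
Adding these identities and using (A.11) proves (3.7) for $u^0$. Neither (A.11) nor (A.17) uses optimality of $u^0$. The same calculation, with $g$ defined by (3.6) from $X^u$, proves (3.7) for every classical control $u$.

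For the optimal control, (A.15) gives $I_t\ge0$. Hence $\operatorname{Cost}(\xi)\ge\mathbb E(X_T^*-X_T^0)^2$, which completes (i).

*Step 3: Strong convergence of $y^\xi$.* Now let the feasible sets be polyhedra. By (A.13), we can fix $\tau>0$ such that $q:=\|\mathrm{Id}-2\tau\mathcal L^*\mathcal L\|<1$. Define
$$\mathcal B_\xi y=\Pi_\xi\big(y-2\tau\mathcal L^*\mathcal Ly\big),$$
where $\Pi_\xi$ acts pointwise with the data $(\mathcal K_t,g_t)$.

By the argument for (A.12), $\phi_\xi$ is jointly lower semicontinuous in $y$ and the parameters $(t,u^0,g)$ in each regime. So $\mathcal B_\xi y$ is progressively measurable (Rockafellar and Wets, 1998, Theorem 14.37).

By Lemma A.4(c), every $\mathcal B_\xi$ is a $q$-contraction of $\mathcal H$. By dominated convergence, $\mathcal B_\xi y$ converges in $\mathcal H$ for each $y$. The limit map is again a $q$-contraction, with fixed point $y^0$. Lemma A.4(b) and (A.16) show that $\mathcal B_\xi y^\xi=y^\xi$. Therefore
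$$\|y^\xi-y^0\|\le\frac{\|\mathcal B_\xi y^0-y^0\|}{1-q}\longrightarrow0.$$

*Step 4: The limits.* Take any sequence $\xi\downarrow0$. By Theorem 3.1(i), $A_t$ lies in a compact subset of $(0,\infty)$ independent of $\xi$. Step 3 and (A.16) then show that $|y^\xi|^2$ and $|h^\xi|^2$ are uniformly integrable for $dt\times d\mathbb P$. So are $J$ and $I$, because
$$|J|\le|h^\xi||y^\xi|+A|y^\xi|^2,\qquad0\le I\le d-J.$$
The set $\{|h^\xi|>M\}$ has measure at most $K/M^2$. Lemma A.4(a) therefore gives $I_t\to k_t$ and $J_t\to d-k_t$ in measure, and hence in $L^1$. Substituting into (A.17) proves (ii). ∎
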